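# A Sharp Drift Threshold for Successive New Classes in Online Label Shift

Claude

*Autonomous unpublished manuscript*

***Abstract*—Unlabeled data streams often undergo label shift while new classes arrive one after another. A natural strategy learns each newcomer by subtracting the known classes from the stream, and then treats it as known. This paper asks how much label shift such a chain can survive. For a fixed label set, the optimal dynamic regret grows as the cube root of the variation $V_T$ of the class priors. We show that with successive new classes it grows *exponentially* in $V_T$, and we determine the exponent. Suppose that every class has an anchor region, and that each newcomer holds a share of at least $\nu$ for $n$ rounds before the next one arrives. For fixed $\nu\le 1/(1+e)$, the minimax regret over $T$ rounds is, up to logarithmic factors, $\min\{T,\ V_T^{1/3}T^{2/3}+e^{V_T/(2e\nu)}T/\sqrt n\}$. Regret therefore becomes linear at $V_T=e\nu\ln n$, and the constant $e$ is sharp. The lower bound holds even if the priors are known and the classes are almost disjoint. The upper bound is attained without knowing the variation, the arrival times or the anchors.**

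***Index Terms*—Data stream, dynamic regret, minimax rate, new class, online label shift.**

## I. Introduction

A deployed classifier meets changes of two kinds: familiar categories become more or less frequent, and unfamiliar ones appear. A pathogen variant, for example, may start as a minority, spread, and then be displaced by its successors. Qian et al. [1] formalized the combination as *New class in Online Label Shift* (N-OLS). Their method recovers a new class from unlabeled data, moves it into the pool of known classes, and repeats. They state an $\mathcal O(\max\{V_T^{1/3}T^{2/3},\sqrt T\})$ dynamic regret bound, which is the optimal rate without new classes [4]. Their analysis presumes that the class-wise risks are known exactly, including those of the new classes.

A class learned from the stream is only approximately known, however, and its error passes to the next class. This suggests a question: *how much label shift can be tolerated when each new class must be learned against classes that were themselves learned without labels?*

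We show that the answer is logarithmic. If $m$ classes arrive with share $\nu$, sampling error can be multiplied by

$$
r(V_T,m)^m,\qquad\text{where}\quad r(V,m)=\min\Big\{\frac{V}{2\nu m},\ \lambda\Big\},\quad \lambda=\max\Big\{1,\frac{1-\nu}{\nu}\Big\}. \tag{1}
$$

Up to polynomial factors, this amplification is unavoidable and nothing worse can occur. Maximizing over $m$ gives $e^{V_T/(2e\nu)}$ when $\nu\le1/(1+e)$. Thus $\mathcal O(\log T)$ variation and $\mathcal O(\log T)$ new classes can force linear regret, although either phenomenon alone is benign.

The hardest stream is simple. Each class enters with share $\nu$, grows to $e\nu$ when its successor enters, and vanishes at the following arrival.

Matching the exponent requires care, because losing even a constant factor per class would move the threshold. We propose *REsidual Comparison Against the Past* (RECAP), which never subtracts an estimated class. It subtracts signed combinations of raw historical batches, so that errors in estimated proportions are not inherited. An extremal inequality then bounds the remaining amplification in terms of $V_T$.

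*Organization:* Section II reviews earlier work, and Section III sets up the problem. Section IV describes RECAP. Section V contains the theorems and their proofs, and Section VI concludes.

## II. Related Work

### A. Learning Under Drifting Label Distributions

Wu et al. [2] introduced online label shift. Bai et al. [3] bounded its dynamic regret for convex losses. Baby et al. [4] removed convexity and established minimax optimality, and wavelet methods later improved efficiency [5]. In these works every class has labeled examples. We borrow two tools from the wider literature on drift: window selection by Lepski's method [6], as developed by Mazzetto and Upfal [7], and the block construction for lower bounds [4], [8].

### B. Recovering Classes From Unlabeled Mixtures

Detecting new classes and absorbing them into a streaming model is studied in [9]. For a single novel component, Zhang et al. [10] rewrite the risk using unlabeled data. Garg et al. [11] give identifiability conditions and finite-sample bounds under label shift, and observe that bias accumulates across proportion estimates. Recent semiparametric [12] and Bayesian [13] methods also treat a single novel component.

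Our residual is a signed, penalized version of the residue used in mixture proportion estimation [14] and decontamination [15]. Recovering several components from a fixed collection of mixtures is studied in [15]–[18], under rank or conditioning assumptions on the mixing matrix.

### C. Discussion With Previous Works

The closest work is [1], whose protocol we adopt. Successive arrival makes the mixing matrix triangular, so it has full rank but need not be well conditioned. It is classical that triangular matrices can have exponentially large inverses, and the bound $\lambda^m$ in (1) is the usual substitution bound [19, Ch. 8]. To our knowledge, the sharp dependence on $V_T$, an online learner attaining it, and the resulting threshold are new.

## III. Problem Formulation

The label space is $[M]$, with $M>K$. Classes $1,\dots,K$ are known. Classes $K+1,\dots,K+m$ are new and are numbered in order of arrival, where $0\le m\le M-K$ is unknown. Class $j$ has a fixed law $P_j$ on $\mathcal X$. We write $P[u]=\sum_j u(j)P_j$ for a vector $u$, and $S(g)=\int g\,dS$ for a signed measure $S$.

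The priors $\mu_0,\dots,\mu_T$ are fixed in advance, $\mu_0$ is supported on $[K]$, and $V_T=\sum_{t=1}^T\|\mu_t-\mu_{t-1}\|_1$. Learning has two stages.

- *Offline stage:* The learner receives $n\le T$ independent examples from each known class.
- *Online stage:* In round $t$, the learner chooses a model $\mathbf w_t\in\mathcal W$. It then observes an independent unlabeled point $\mathbf x_t\sim P[\mu_t]$.

Let $\ell_{\mathbf w,j}(\mathbf x)\in[0,1]$ be the loss of $\mathbf w$ on $(\mathbf x,j)$. It need not be convex. The risk and the dynamic regret are

$$
R_t(\mathbf w)=\sum_j\mu_t(j)P_j(\ell_{\mathbf w,j}),\qquad 
\mathrm{Reg}_T^{\mathbf d}=\sum_{t=1}^T\Big(R_t(\mathbf w_t)-\min_{\mathbf w}R_t(\mathbf w)\Big).
$$

We assume the usual measurability, and that minima over $\mathcal W$ are attained.

The learner has a class $\mathcal G$ of functions $\mathcal X\to[0,1]$ containing the constant $1$ and every $\ell_{\mathbf w,j}$. Its complexity is a number $d\ge1$ such that $\mathbb E\sup_{g\in\mathcal G}|\frac1h\sum_{i\le h}\xi_ig(\mathbf x_i)|\le\sqrt{d/h}$ for every $h$ and all points $\mathbf x_1,\dots,\mathbf x_h$, where the $\xi_i$ are independent uniform signs. Put $\|S\|=\sup_{g\in\mathcal G}|S(g)|$.

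*Assumption 1 (Successive Arrival):* There are times $1\le\tau_{K+1}<\dots<\tau_{K+m}\le T$ with $\mu_t(j)=0$ for $t<\tau_j$. Set $\tau_j=\infty$ for $j>K+m$. The *era* $[\tau_j,\tau_{j+1})\cap[T]$ of each new class $j$ contains an interval $E_j$ of $n$ rounds on which $\mu_t(j)$ averages at least $\nu$.

*Assumption 2 (Anchors):* For each class $j$ there is an unknown $g_j\in\mathcal G$ with $P_j(g_j)\ge\gamma$ and $P_i(g_j)=0$ for all $i\ne j$.

Assumption 1 quantifies the requirement in [1] that a class be seen often enough before it joins the pool. Assumption 2 is a quantitative form of strong positivity [11], imposed on every class.

## IV. Proposed Approach

RECAP takes $T,M,d,n,\nu,\gamma$ as inputs. Set

$$
L=8d+\ln(MT^3),\qquad \epsilon(h)=\sqrt{L/h},\qquad \Lambda=3M/\gamma .
$$

### A. Residual Against Historical Data

A *batch* $B$ is either the offline sample of one known class or the data from one interval of rounds. Let $\widehat D_B$ be its empirical law and $\mu_B$ its average prior. For an offline batch, $\mu_B$ is a unit vector $\mathbf e_j$. A *bank* $\mathcal B$ is a set of batches.

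Given a probability measure $\widehat D$ and coefficients $c\in\mathbb R^{\mathcal B}$, define

$$
S_c=\widehat D-\sum_{B\in\mathcal B}c_B\widehat D_B,\qquad 
\mathrm{pen}(c)=\sum_{B\in\mathcal B}\epsilon(|B|)\,|c_B|,\qquad 
\mathrm{neg}(S)=\sup_{g\in\mathcal G}\max\{0,-S(g)\}.
$$

The *residual* is $\mathrm{Res}(\widehat D;\mathcal B)=S_{\hat c}$, where

$$
\hat c\in\arg\min_c\ S_c(1)+\Lambda\big(\mathrm{neg}(S_c)+\mathrm{pen}(c)\big). \tag{2}
$$

This program removes as much mass as the bank can explain, while paying for negativity and for sampling noise. Its objective is continuous and at least $\Lambda\,\mathrm{pen}(c)$, so a minimizer exists.

### B. Risk Estimator From Successive Residuals

In round $t\ge2$, let $\widehat D_t^h$ be the empirical law of the last $h\le t-1$ observations. Let $\widehat D_t=\widehat D_t^{\hat h}$, where $\hat h$ is the largest $h$ satisfying

$$
\|\widehat D_t^h-\widehat D_t^{h'}\|\le4\epsilon(h')\quad\text{for all }h'\le h. \tag{3}
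$$

The learner holds banks $\mathcal B_1,\dots,\mathcal B_k$, where $\mathcal B_j$ is meant to explain exactly the first $j$ classes. Class $j$ is then the part of the data that $\mathcal B_j$ explains and $\mathcal B_{j-1}$ does not. Put $N_0=\widehat D_t$, $N_j=\mathrm{Res}(\widehat D_t;\mathcal B_j)$ for $1\le j\le k$, and $N_{k+1}=0$. The estimator is

$$
\widehat R_t(\mathbf w)=\sum_{j=1}^{k+1}(N_{j-1}-N_j)(\ell_{\mathbf w,j}). \tag{4}
$$

### C. Promotion of New Classes

When enough recent data remain unexplained, the learner records the history so far as a new bank.

**Algorithm 1: RECAP.**

1. Set $k=K$. For $j\le K$, let $\mathcal B_j$ consist of the offline batches of classes $1,\dots,j$.
2. For $t=1,\dots,T$:
   - Play a minimizer of (4), or any model if $t=1$. Observe $\mathbf x_t$.
   - If $t\ge n$ and $k\le M-2$, let $I$ be the last $n$ rounds and compute $\hat\nu=\mathrm{Res}(\widehat D_I;\mathcal B_k)(1)$.
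   - If $\hat\nu$ was computed and $\hat\nu\ge2\nu/3$, *promote*: increase $k$ by one, and let $\mathcal B_k$ consist of the offline batches and all intervals in $[1,t]$.

Program (2) is convex and has at most $K+T^2$ variables. When $\mathcal X$ is finite and $\mathcal G=[0,1]^{\mathcal X}$, it is a linear program of polynomial size. In general, RECAP needs to optimize signed empirical averages over $\mathcal G$ and $\mathcal W$.

## V. Theoretical Results

### A. Theoretical Analysis

The difficulty of a prior sequence is measured by how much noise is incurred in isolating one class. Define

$$
\mathrm{cost}_{\mathcal B}(u)=\min\Big\{\sum_{B\in\mathcal B}\frac{|c_B|}{\sqrt{|B|}}\ :\ \sum_{B\in\mathcal B}c_B\mu_B=u\Big\}.
$$

This is a norm on the span of the $\mu_B$, and it can only decrease as the bank grows. For $K\le k\le K+m$, let $\mathcal H_k$ contain the offline batches and all intervals that end before $\tau_{k+1}$. Set

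$$
\rho=\max\Big\{n^{-1/2},\ \max_{K\le k\le K+m}\ \max_{j\le k}\ \mathrm{cost}_{\mathcal H_k}(\mathbf e_j)\Big\}.
$$

*Theorem 1 (Upper Bound):* Under Assumptions 1 and 2, RECAP satisfies

$$
\mathbb E[\mathrm{Reg}_T^{\mathbf d}]\le \frac{CM^2}{\gamma}\Big((LV_T)^{1/3}T^{2/3}+\frac{\sqrt L}{\nu^2}\,\rho\, T\Big) \tag{5}
$$

for an absolute constant $C$. Moreover,

$$
\rho\le\frac{2m+3}{\nu\sqrt n}\ r(V_T,m)^m, \tag{6}
$$

where the last factor is read as $1$ when $m=0$.

The lower bounds already hold in the *tabular model*. There $|\mathcal X|=M+2$ and $\mathcal G=[0,1]^{\mathcal X}$, so we may take $d=M+2$. A model assigns a label distribution $\mathbf w(\mathbf x)$ to each point. Its loss is the expected 0–1 loss $1-\mathbf w(\mathbf x)_j$, which is linear in $\mathbf w$.

*Theorem 2 (Lower Bound):* Let $\nu\le1/2$, $\gamma\in(0,1)$, $2\le m\le M-K$, $mn\le T/2$ and $V\ge2\nu m$. Put $r=r(V,m)$. For every learner there is a tabular stream with $m$ new classes, satisfying Assumptions 1 and 2 and $V_T\le V$, on which

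$$
\mathbb E[\mathrm{Reg}_T^{\mathbf d}]\ge\frac{\nu(1-\gamma)}{48}\ T\ \min\Big\{\frac{r^{m-2}}{\sqrt n},\ \frac1{\sqrt{Q+1}}\Big\}.
$$

Here the learner may be given in advance all priors, all anchors, the laws of the known classes, the entire unlabeled stream, and $Q\ge0$ labeled examples from classes of its choice.

We now let the environment choose $m$. Each arrival uses at least $2\nu$ of variation, so $M=K+\lceil V/(2\nu)\rceil$ labels accommodate every stream with $V_T\le V$. With this $M$, let $\mathfrak R(T,n,V)$ be the minimax expected regret over tabular streams satisfying Assumptions 1 and 2 and $V_T\le V$.

*Theorem 3 (Minimax Regret):* Fix $K\ge2$, $\gamma\in(0,1)$ and $\nu\in(0,1/2)$. Let

$$
r_*=\min\{e,(1-\nu)/\nu\},\qquad \beta=\nu r_*/\ln r_* ,
$$

so that $\beta=e\nu$ whenever $\nu\le1/(1+e)$. For $4\le V\le\nu T/n$,

$$
\mathfrak R(T,n,V)=\widetilde\Theta\Big(\min\Big\{T,\ V^{1/3}T^{2/3}+e^{V/(2\beta)}\frac{T}{\sqrt n}\Big\}\Big).
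$$

The notation hides powers of $\ln T$ in the upper bound only. In particular, $\mathfrak R=\Theta(T)$ once $V\ge\beta\ln n$.

Substituting into Theorem 3 gives three regimes.

*Corollary 1 (Sharp Threshold):* Let $n=\lfloor T/\ln^2T\rfloor$ and $V=\kappa\beta\ln T$, with $\kappa>0$ fixed. Then

$$
\mathfrak R=\begin{cases}\widetilde\Theta(T^{2/3}),&\kappa\le1/3,\\ \widetilde\Theta(T^{(1+\kappa)/2}),&1/3<\kappa<1,\\ \Theta(T),&\kappa\ge1.\end{cases}
$$

*Remark 1:* The exponential growth needs both phenomena. Without new classes, $\rho=n^{-1/2}$. Suppose instead that the prior changes only at arrivals, by $\mu\mapsto(1-\nu_j)\mu+\nu_j\mathbf e_j$ with $\nu_j\ge\nu$, so that older classes keep their relative proportions. Solving for $\mathbf e_j$ gives $\rho\le2/(\nu\sqrt n)$ for every $m$. The growth also needs newcomers to be minorities, since $\nu\ge1/2$ gives $r=1$ in (6).

*Remark 2:* Theorem 1 of [1] rests on its Lemma 1, which assumes exact class-wise risks for known and new classes alike. Theorem 2 shows that no algorithm can dispense with this premise and retain polynomial dependence on the number of classes. Our hard streams have a convex loss and perfectly separable known classes. Their Bayes error is at most $1-\gamma$, which may be any positive constant below one.

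*Remark 3:* A few labels do not repair the damage. For $\kappa\ge1$ in Corollary 1, Theorem 2 gives regret $\Omega(T/\sqrt{Q+1})$. Restoring $\widetilde{\mathcal O}(T^{2/3})$ regret thus takes $\widetilde\Omega(T^{2/3})$ labeled examples. By (5) with $m=0$, that many would suffice to treat every class as known from the start.

### B. Proof of Theorem 1

We first control the residual, the promotion rule and the window choice, which yields (5). We then prove (6).

Symmetrization and McDiarmid's inequality [20] apply to independent observations with different laws. For a batch of size $h$, they give

$$
\|\widehat D_B-P[\mu_B]\|\le2\sqrt{d/h}+\sqrt{\ln(MT^3)/(2h)}\le\epsilon(h) \tag{7}
$$

with probability at least $1-1/(MT^3)$. There are at most $MT^2$ batches, so (7) holds for all of them with probability at least $1-1/T$. The complementary event adds at most $1$ to the expected regret. We assume (7) from now on. The remaining arguments are deterministic, so they apply to banks and windows chosen from the data.

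*Residual:* Call a bank $(k,s)$-*valid* if all its priors $\mu_B$ are supported on $[k]$ and $\sqrt L\,\mathrm{cost}_{\mathcal B}(\mathbf e_j)\le s$ for all $j\le k$. Write $\mu=\mu_{\le k}+\mu_{>k}$ for the split of a prior at coordinate $k$.

*Lemma 1 (Residual Error):* Let $\mathcal B$ be $(k,s)$-valid, and let $\|\widehat D-P[\mu]\|\le\zeta$ for a prior $\mu$. Then

$$
\|\mathrm{Res}(\widehat D;\mathcal B)-P[\mu_{>k}]\|\le2\Lambda(\zeta+s).
$$

*Proof of Lemma 1:* Let $z(c)=\mu_{\le k}-\sum_Bc_B\mu_B$, which is supported on $[k]$. By (7) and a count of total mass,

$$
\|S_c-P[\mu_{>k}]-P[z(c)]\|\le\zeta+\mathrm{pen}(c),\qquad S_c(1)=\|\mu_{>k}\|_1+\sum_jz_j(c). \tag{8}
$$

Validity provides $c^*$ with $z(c^*)=0$ and $\mathrm{pen}(c^*)\le s$. Since $P[\mu_{>k}]$ is nonnegative, (8) gives $\mathrm{neg}(S_{c^*})\le\zeta+s$.

Put $z=z(\hat c)$ and $\eta=\mathrm{neg}(S_{\hat c})+\mathrm{pen}(\hat c)+\zeta$. Comparing $\hat c$ with $c^*$ in (2) yields

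$$
\sum_jz_j+\Lambda\eta\le2\Lambda(\zeta+s). \tag{9}
$$

Evaluating (8) at the anchor $g_j$, for $j\le k$, gives $z_jP_j(g_j)\ge-\eta$. Hence $z_j\ge-\eta/\gamma$, and so $\|z\|_1\le\sum_jz_j+2M\eta/\gamma$. Using (8) again, together with $\Lambda\ge2M/\gamma+1$,

$$
\|S_{\hat c}-P[\mu_{>k}]\|\le\|z\|_1+\eta\le\sum_jz_j+\Lambda\eta .
$$

Now apply (9). □

*Promotion:* Set $s=6\sqrt L\rho/\nu$. If $\Lambda s>\nu/12$, then (5) follows from $\mathrm{Reg}_T^{\mathbf d}\le T<12\Lambda sT/\nu$. We may therefore assume $\Lambda s\le\nu/12$. Let $k_t$ be the counter at the start of round $t$.

*Lemma 2 (Correct Promotion):* For every $t$:

(i) $k_t\le K+m$, and $\mathcal B_j$ is $(j,s)$-valid for all $j\le k_t$;

(ii) $t<\tau_{k_t+2}$.

*Proof of Lemma 2:* Both claims hold at $t=1$. Suppose that they hold up to round $t$, and write $k=k_t$. By (ii), only classes in $[k+1]$ have appeared. If the test is run, Lemma 1 and $\epsilon(n)\le s$ give

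$$
|\hat\nu-\mu_I(k+1)|\le4\Lambda s\le\nu/3, \tag{10}
$$

where $\mu_I(k+1)=0$ if that class does not exist.

Suppose that round $t$ promotes. Then $\mu_I(k+1)\ge\nu/3$, so $k+1\le K+m$ and $t\ge\tau_{k+1}$. The new bank involves only classes in $[k+1]$, and it contains $\mathcal H_k$ and $I$. Each $\mathbf e_j$ with $j\le k$ therefore costs at most $\rho$. The identity

$$
\mu_I(k+1)\,\mathbf e_{k+1}=\mu_I-\sum_{j\le k}\mu_I(j)\,\mathbf e_j
$$

shows that $\mathbf e_{k+1}$ costs at most $(3/\nu)(n^{-1/2}+\rho)\le6\rho/\nu$. This proves (i). Also, $t<\tau_{k+2}$ implies $t+1<\tau_{k+3}$, which proves (ii).

Suppose that round $t$ does not promote. Then (i) persists, and (ii) can fail only if $t+1=\tau_{k+2}$. In that case $k\le M-2$, and the last round $t'$ of $E_{k+1}$ satisfies $n\le t'\le t$. From $\tau_{k+1}\le t'<\tau_{k_{t'}+2}$ we get $k_{t'}\ge k$, and hence $k_{t'}=k$. By (10), the test in round $t'$ had $\hat\nu\ge2\nu/3$ and caused a promotion. This contradicts $k_{t+1}=k$. □

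*Tracking:* The next lemma is the adaptive-window argument of [6], [7], which we include for completeness.

*Lemma 3 (Window Error):* The errors $\zeta_t=\|\widehat D_t-P[\mu_t]\|$ satisfy

$$
\sum_{t=2}^T\zeta_t=\mathcal O\big((LV_T)^{1/3}T^{2/3}+\sqrt{LT}\big).
$$

*Proof of Lemma 3:* Let $b_t(h)=\sum_{u=t-h+1}^t\|\mu_u-\mu_{u-1}\|_1$. By (7), $\|\widehat D_t^h-P[\mu_t]\|\le\epsilon(h)+b_t(h)$.

Let $h_0\le t-1$ be the largest length with $b_t(h_0)\le\epsilon(h_0)$. It exists because $b_t(1)\le2<\epsilon(1)$. Every $h\le h_0$ has error at most $2\epsilon(h)$, so $h_0$ satisfies (3). Thus $\hat h\ge h_0$ and $\zeta_t\le6\epsilon(h_0)$.

If $h\le h_0$, then $\epsilon(h_0)\le\epsilon(h)$. If $h_0<h\le t-1$, then $\epsilon(h_0)\le\sqrt2\,\epsilon(h_0+1)\le\sqrt2\,b_t(h)$. Hence $\zeta_t\le9(\epsilon(h)+b_t(h))$ for every $h\le t-1$.

Fix an integer $h\ge1$, apply this bound with length $\min\{h,t-1\}$, and sum:

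$$
\sum_{t=2}^T\zeta_t\le9\big(T\sqrt{L/h}+2\sqrt{LT}+hV_T\big).
$$

Take $h=\lceil(T\sqrt L/V_T)^{2/3}\rceil$, or $h=T$ if $V_T=0$, and use $V_T\le2T$. □

By Lemmas 1 and 2, $\|N_j-P[(\mu_t)_{>j}]\|\le2\Lambda(\zeta_t+s)$ for $0\le j\le k_t+1$. Taking differences in (4) gives

$$
\sup_{\mathbf w}|\widehat R_t(\mathbf w)-R_t(\mathbf w)|\le4M\Lambda(\zeta_t+s).
$$

The regret in round $t\ge2$ is at most twice this quantity. Summing over $t$, and using Lemma 3 and $1\le\sqrt T\le\rho T$, proves (5).

*Amplification:* The exact exponent comes from following the cost of *differences* between classes.

*Lemma 4 (Variation Controls Conditioning):* Under Assumption 1, $V_T\ge2\nu m$ and (6) holds.

*Proof of Lemma 4:* The case $m=0$ is immediate. Let $\delta=n^{-1/2}$ and $p_K=\mu_0$. For each new class $k$, put

$$
p_k=\mu_{E_k},\qquad \nu_k=p_k(k),\qquad v_k=\tfrac12\|p_k-p_{k-1}\|_1 .
$$

Each $p_k$, including $p_K$, costs at most $\delta$ in $\mathcal H_k$. Since $p_{k-1}(k)=0$, we have $v_k\ge\nu_k\ge\nu$. Let $t_{k,i}$ be the $i$th round of $E_k$, and set $t_{K,i}=0$. By convexity,

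$$
2\nu m\le2\sum_kv_k\le\frac1n\sum_{i=1}^n\sum_k\|\mu_{t_{k,i}}-\mu_{t_{k-1,i}}\|_1\le V_T. \tag{11}
$$

Define $\omega_k=\max_{i,j\le k}\mathrm{cost}_{\mathcal H_k}(\mathbf e_i-\mathbf e_j)$, so that $\omega_K\le2\delta$. Decompose

$$
p_k-p_{k-1}=\nu_k\mathbf e_k+u^+-u^-,
$$

where $u^+$ and $u^-$ are nonnegative with disjoint supports in $[k-1]$. Their masses are $v_k-\nu_k$ and $v_k$, respectively. For every $i<k$,

$$
\nu_k(\mathbf e_k-\mathbf e_i)=(p_k-p_{k-1})+\big[u^--(u^++\nu_k\mathbf e_i)\big].
$$

The bracket is a difference of two nonnegative vectors on $[k-1]$, each of mass $v_k$. It is therefore $v_k$ times a convex combination of vectors $\mathbf e_j-\mathbf e_{j'}$ with $j,j'<k$, and it costs at most $v_k\omega_{k-1}$. Consequently,

$$
\omega_k\le\frac{v_k}{\nu}\,\omega_{k-1}+\frac{2\delta}{\nu}.
$$

This also covers pairs of older classes, because $v_k/\nu\ge1$. Unrolling the recursion, and then applying the AM–GM inequality with (11), gives for every $k$

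$$
\omega_k\le\frac{2(m+1)\delta}{\nu}\prod_{j=K+1}^{K+m}\frac{v_j}{\nu}\le\frac{2(m+1)\delta}{\nu}\Big(\frac{V_T}{2\nu m}\Big)^m .
$$

Since $\mathbf e_1$ costs at most $\delta$, we have $\rho\le\delta+\max_k\omega_k$. This proves (6) with $V_T/(2\nu m)$ in place of $r$.

For the other branch, let $\rho_k=\max_{j\le k}\mathrm{cost}_{\mathcal H_k}(\mathbf e_j)$, so that $\rho_K\le\delta$. The identity $\nu_k\mathbf e_k=p_k-\sum_{j<k}p_k(j)\mathbf e_j$ gives $\rho_k\le\lambda\rho_{k-1}+\delta/\nu$. Hence $\rho\le(m+1)\delta\lambda^m/\nu$. This completes the proofs of Lemma 4 and Theorem 1. □

### C. Proof of Theorem 2

We use Le Cam's two-point method. The two streams have identical unlabeled laws after the first era, while their class laws separate geometrically.

We need one elementary fact. If the likelihood ratio of two laws lies between $\frac{1-y}{1+y}$ and $\frac{1+y}{1-y}$, where $0\le y\le1/6$, then

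$$
\mathrm{KL}\le\chi^2\le\big(2y/(1-y)\big)^2\le6y^2. \tag{12}
$$

*Priors:* In this proof, the index $i\in\{0,\dots,m\}$ denotes class $K+i$. Let $\mu_0=\mathbf e_0$. Eras $1,\dots,m-1$ last $n$ rounds each, and era $m$ takes the remaining rounds, of which there are at least $T/2$. The prior in era $i$ is

$$
p_1=\nu\mathbf e_1+(1-\nu)\mathbf e_0,\qquad 
p_i=\nu\mathbf e_i+r\nu\,\mathbf e_{i-1}+\big(1-(1+r)\nu\big)\mathbf e_0\quad(i\ge2).
$$

These are probability vectors because $1\le r\le(1-\nu)/\nu$. The first change has $\ell_1$ length $2\nu$, and each later change has length $2r\nu$. Thus Assumption 1 holds and $V_T\le2r\nu m\le V$.

*Class Laws:* Let $\mathcal X$ consist of one private point for each label and two shared points $\mathbf x^+$ and $\mathbf x^-$. Each known class is concentrated on its private point. Put

$$
\alpha=1-\gamma,\qquad \Delta=\frac16\min\Big\{\frac{r^{m-2}}{\sqrt n},\frac1{\sqrt{Q+1}}\Big\},\qquad y_i=\alpha\Delta(-r)^{i-m}.
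$$

Let $\alpha_{m-1}=\alpha/r$, and let $\alpha_i=\alpha$ for the other new classes. For $\theta\in\{-1,+1\}$ and $i\ge1$, set

$$
P_i^\theta(\mathbf x^\pm)=(\alpha_i\pm\theta y_i)/2,
$$

and place the remaining mass $1-\alpha_i\ge\gamma$ on the private point of class $i$. Since $|y_i|\le\Delta\alpha_i$, these are probability laws, and they satisfy Assumption 2.

*Indistinguishability:* The priors, anchors and known classes do not depend on $\theta$. For $i\ge2$ we have $\nu y_i+r\nu y_{i-1}=0$, so the unlabeled law in era $i$ does not depend on $\theta$ either.

For a point in era 1, (12) applies with $y=|y_1|/\alpha_1\le\Delta r^{2-m}$. For a labeled example from any class, it applies with $y=\Delta$. By the chain rule, the two laws of all the learner's information satisfy

$$
\mathrm{KL}\le6n\Delta^2r^{4-2m}+6Q\Delta^2\le1/3 .
$$

By Pinsker's inequality, their total variation distance is below $1/2$.

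*Regret:* In era $m$, only classes $m$ and $m-1$ generate $\mathbf x^+$. Their joint probabilities with this point are $\nu\alpha(1+\theta\Delta)/2$ and $\nu\alpha(1-\theta\Delta)/2$, respectively.

Let $q_t$ be the probability that $\mathbf w_t$ assigns to class $m$ at $\mathbf x^+$. Excess risk is a sum of nonnegative contributions over points. It is therefore at least $\nu\alpha\Delta(1-q_t)$ if $\theta=1$, and at least $\nu\alpha\Delta q_t$ if $\theta=-1$. The total variation bound gives

$$
\mathbb E_{+1}[1-q_t]+\mathbb E_{-1}[q_t]\ge1/2 .
$$

Summing over era $m$ and averaging over $\theta$ shows that one of the two streams has expected regret at least $\nu\alpha\Delta T/8$. □

*Remark 4:* For squared or cross-entropy loss, the excess risk in era $m$ is at least $\nu\alpha\big(q_t-\frac{1+\theta\Delta}2\big)^2$. Applying the total variation bound to the event $\{q_t\le1/2\}$ gives regret at least $\nu\alpha\Delta^2T/32$. These losses therefore also suffer linear regret above the threshold.

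### D. Proof of Theorem 3

*Upper Bound:* If $V\ge\beta\ln n$, the trivial bound $T$ suffices. Otherwise $M$, $d$, $L$ and $m$ are all $\mathcal O(\ln T)$. For $m\ge1$, the number $r=r(V_T,m)$ satisfies $1\le r\le\lambda$ and $m\le V/(2\nu r)$. On $[1,\lambda]$, the function $(\ln r)/r$ is largest at $r_*$. Hence

$$
r^m\le\exp\Big(\frac V{2\nu}\cdot\frac{\ln r}r\Big)\le e^{V/(2\beta)},
$$

and Theorem 1 gives the claim.

*Exponential Term:* Take $m=\lfloor V/(2\nu r_*)\rfloor$. Then $m\ge2$, because $V\ge4$ and $\nu r_*<1$. Also $mn\le Vn/(2\nu)\le T/2$ and $r(V,m)\ge r_*$. Therefore

$$
r(V,m)^{m-2}\ge r_*^{\,V/(2\nu r_*)-3}\ge e^{-3}e^{V/(2\beta)}.
$$

Theorem 2 with $Q=0$ gives $\mathfrak R=\Omega\big(\min\{T,\ e^{V/(2\beta)}T/\sqrt n\}\big)$.

*Tracking Term:* We use the standard block construction [4], [8], with no new classes. Classes 1 and 2 each place mass $\gamma$ on their private point and mass $\alpha=1-\gamma$ on $\mathbf x^+$. The other known classes are concentrated on their private points.

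Let $h=\lceil(T/V)^{2/3}\rceil$ and $\Delta=1/(6\sqrt h)$. On each of $\lfloor T/h\rfloor$ consecutive blocks of length $h$, give classes 1 and 2 the priors $(1\pm\theta_b\Delta)/2$, where the $\theta_b$ are independent uniform signs. Set $\mu_0=\mu_1$, and keep the last prior on any leftover rounds. Then $V_T\le2\Delta T/h\le V$.

Fix a round in block $b$ and condition on the other signs. By (12), the two laws of the preceding data have divergence at most $6h\Delta^2=1/6$. The argument at $\mathbf x^+$ in Section V-C gives expected excess risk at least $\alpha\Delta/4$ in that round. The blocks cover at least $T/2$ rounds, so $\mathfrak R\ge\alpha\Delta T/8=\Omega(V^{1/3}T^{2/3})$.

The larger of the two lower bounds is at least half their sum, which proves the theorem. □

## VI. Conclusion

When new classes are learned in succession without labels, label shift multiplies the error that each class passes to the next. We determined the worst-case size of this effect and gave an algorithm that matches it. For $\nu\le1/(1+e)$, the tolerable variation falls from $o(T)$ to $e\nu\ln n$, to leading order. This is a worst-case limit, and RECAP adapts through $\rho$ to better-conditioned streams. We have not optimized the polynomial dependence on the number of classes or evaluated the algorithm empirically.
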